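# The Degree of an Alignment Target: Consistency and Minimax Rates for Binary Feedback without a Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Ideally, an alignment method would need a model for the aligned policy and none for the annotators. We determine when this is possible with binary feedback. Each of $n$ prompts receives a fixed number $K$ of responses from a known reference model. Each response is approved with an unknown probability $\eta$ in a compact subinterval of $(0,1)$. The target is the reference model tilted by $e^{\Psi(\eta)}$, where $\Psi$ is analytic with positive derivative, and it is assumed to lie in a finite class $\mathcal H$.

We attach to $\Psi$ an algebraic degree $d\in\{1,2,\dots,\infty\}$. For every sufficiently large fixed $K$, the minimax KL risk, taken uniformly over prompt and response sets, is $(\log|\mathcal H|/n)^{1/d}$ up to logarithmic factors. If $d=\infty$, no fixed $K$ makes this risk vanish. The degree is finite exactly when $\Psi^{-1}$ has an algebraic addition theorem, and it equals one exactly when $1/\Psi'$ is at most quadratic. The targets of density ratio optimization, KL-regularized reinforcement learning and DPO all have degree one, but their compositions need not. Supervised fine-tuning followed by DPO with $\beta=0.1$ has degree 11, and supervised fine-tuning followed by reinforcement learning has infinite degree.

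## 1. Introduction

Large language models are often aligned using binary feedback, in which an annotator or verifier marks each sampled response as preferred or unpreferred. Guarantees for such methods usually start from a model of how the marks are produced. If that model is wrong, more data need not bring the learned policy closer to the intended one.

Higuchi and Suzuki (2025) asked for statistical consistency without such a model. Their method, Direct Density Ratio Optimization (DDRO), converges to the distribution of preferred responses when the policy class contains it. The guarantee assumes that the reference model has the same known approval rate on every prompt. Under this assumption the policy determines every approval probability, so the policy class is itself a complete preference model. The assumption fails as soon as some prompts are harder than others. The guarantee also concerns just one of the many policies that one might wish to learn.

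We therefore ask: *which alignment targets can be learned when only the target policy is modeled, and at what rate?* We answer this for every target that maximizes a KL-regularized reward $\Psi(\eta)$, where $\eta$ is the approval probability and $\Psi$ is analytic with $\Psi'>0$. Throughout, the policy class is finite and contains the target, $\eta$ is bounded away from 0 and 1, and each prompt has a fixed number of labeled responses from the reference model. Our bounds are uniform over the prompt and response sets. We make three contributions.

1. **Theoretical contribution.** We define the degree $d$ of a target and prove that, with enough labels per prompt, the minimax rate is $n^{-1/d}$ up to logarithmic factors. The possible exponents are thus $1,\frac12,\frac13,\dots$ and $0$. We characterize the targets of finite degree and those of degree one.
2. **Methodological contribution.** We construct an estimator that attains this rate for every target of finite degree. For degree one, an explicit loss on density ratios attains it with two labels per prompt and no logarithmic factor. We also determine exactly when one label is enough.
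3. **Consequences for existing methods.** The targets of DDRO, KL-regularized reinforcement learning (RL) and Direct Preference Optimization (DPO) belong to the three-parameter family that admits the rate $1/n$. The targets obtained by running RL or DPO after supervised fine-tuning (SFT) do not.

Section 2 reviews earlier guarantees. Section 3 introduces the setting, the degree and the estimators, and Section 4 states the results. Section 5 concludes. All proofs are in the appendices.

## 2. Related Work: Limitations of Existing Consistency Guarantees

DDRO writes the reference model as $p_{\rm ref}=tp^++(1-t)p^-$, where $p^\pm$ are the distributions of preferred and unpreferred responses and $t$ is a constant. Relative density ratio optimization (Takahashi et al., 2026) improves its stability and its error bound, and keeps $t$ constant. Negative-aware fine-tuning (Chen et al., 2025) lets $t$ depend on the prompt and estimates it from a group of responses. All three aim at $p^+$. Hanneke et al. (2026) study which reward classes permit inference-time alignment from several responses per prompt, and Lee et al. (2026) compare pointwise and pairwise losses for reward learning. We vary the target instead, and our lower bounds cover all estimators.

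The following example shows how differences between prompts can defeat every estimator.

**Example 2.1.** Let the reference model be uniform on two responses, and let the target be proportional to the approval odds $\eta/(1-\eta)$. In one population, a fair coin gives each prompt the approval probabilities $(0.1,0.5)$ or $(0.5,0.9)$. The target then puts mass $9/10$ on the second response at every prompt. In another population, every prompt has approval probabilities $(0.3,0.7)$, and that mass is $49/58$. With one label per prompt and no repeated prompts, the two datasets have the same law.

This is an incidental parameter problem (Neyman and Scott, 1948), and the closest earlier results concern panel data with fixed effects. It is classical that the effect can be eliminated for linear, logistic and multiplicative models (see Wooldridge, 1999; Chamberlain, 2010). Ma and Collins (2018) make a related point about noise-contrastive estimation. Chamberlain (2010) singles out the logistic link in binary panels with two periods. Davezies et al. (2023) find further links that permit identification with three or more periods, and Bonhomme (2012) gives a general method for finding moment conditions. To our knowledge, neither a classification of all analytic links nor the resulting minimax exponents were known in the setting studied here.

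We use several established tools. Convex hulls of product measures over level sets appear in multi-observation elicitation (Casalaina-Martin et al., 2017). Moment matching is a standard source of lower bounds (Wu and Yang, 2016). Tests between convex sets go back to Le Cam (1973); we use the form in Goldenshluger et al. (2015) and combine the tests as in $\rho$-estimation (Baraud and Birgé, 2018). Our use of the Christoffel function (Nevai, 1986) plays the role that matching on nearly equal covariates plays for Honoré and Kyriazidou (2000). The main new ingredient is a moment inequality for families of algebraic curves, Lemma A.3.

## 3. Alignment without a Preference Model

### 3.1 Problem Setting

The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite but arbitrarily large. The reference model $p_{\rm ref}(y\mid x)>0$ is known. The prompt distribution $p_{\rm x}$ and the approval probabilities $\eta(x,y)$ are unknown.

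We observe $n$ independent groups. In each group, a prompt $x$ is drawn from $p_{\rm x}$ and responses $y_1,\dots,y_K$ are drawn independently from $p_{\rm ref}(\cdot\mid x)$. Given these, the labels $z_j\sim\mathrm{Bernoulli}(\eta(x,y_j))$ are independent. The case $K=1$ is unpaired feedback.

**Assumption 3.1 (Regularity).** All values of $\eta$ lie in a known compact interval $I\subset(0,1)$ of positive length. The function $\Psi$ is real-analytic near $I$, and $\Psi'>0$ on $I$.

Write $\psi=\Psi^{-1}$ and $J=\Psi(I)$, and let $L$ be the length of $J$. The *target* is
$$p^*(y\mid x)\propto p_{\rm ref}(y\mid x)\,e^{\Psi(\eta(x,y))}.$$
It maximizes $\mathbb E_p[\Psi(\eta)]-\mathrm{KL}(p\,\|\,p_{\rm ref})$, a pointwise counterpart of the $\Psi$PO objective of Azar et al. (2024). The suboptimality of a policy $p$ equals $\mathrm{KL}(p\,\|\,p^*)$, where KL divergences between policies are averaged over $p_{\rm x}$. The choice $\Psi=\log$ gives $p^*=p^+$.

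**Assumption 3.2 (Model for the target only).** The target belongs to a known class $\mathcal H$ of at most $M$ policies.

We study the minimax risk
$$\mathcal R_K(n,M)=\sup_{\mathcal X,\mathcal Y,p_{\rm ref},\mathcal H}\ \inf_{\hat p}\ \sup_{p_{\rm x},\eta}\ \mathbb E\,\mathrm{KL}(\hat p\,\|\,p^*),$$
where the suprema respect both assumptions and $\hat p$ need not lie in $\mathcal H$. A target is *uniformly learnable from $K$ labels* if $\mathcal R_K(n,M)\to0$ as $n\to\infty$ for every $M$. Uniformity in $\mathcal X$ excludes guarantees that take effect only after every prompt has been seen many times.

### 3.2 The Degree of a Target

Let $a_p=\log(p/p_{\rm ref})$. The definition of the target says that
$$\eta(x,y)=\psi\big(a_{p^*}(x,y)+b(x)\big)\tag{1}$$
for some baseline $b(x)$. Our assumptions restrict $b(x)$ only by requiring $\eta\in I$. We discard from $\mathcal H$ every policy for which some $a_p(x,\cdot)$ has oscillation greater than $L$, since it cannot be the target.

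Consider two responses whose log-ratios differ by $s$. As the baseline varies, their approval probabilities move along the curve
$$\Gamma_s=\{(u,v)\in I^2:\Psi(v)-\Psi(u)=s\}.$$
This is the graph of $T_s(u)=\psi(\Psi(u)+s)$ over an interval $I_s$, which has positive length when $|s|<L$.

**Definition 3.3.** For $|s|<L$, let $d(s)$ be the least degree in $v$ of a nonzero polynomial $Q(u,v)$ that vanishes on $\Gamma_s$, with $d(s)=\infty$ if there is none. The *degree* of the target is $d=\sup_{|s|<L}d(s)$.

Since $T_s$ is analytic, the complex polynomials vanishing on $\Gamma_s$ form a prime ideal. If $d(s)<\infty$, this ideal is generated by a real polynomial $Q_s$ that is irreducible over $\mathbb C$. The curve $\Gamma_{-s}$ is the mirror image of $\Gamma_s$, so $Q_s$ has degree $d(s)$ in $v$ and degree $d(-s)$ in $u$. Both are at most $d$.

### 3.3 The Proposed Estimator

The baselines cannot be estimated consistently, so we test policies against each other under the least favorable mixtures of baselines.

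Fix a prompt $x$ and a policy $p\in\mathcal H$. Each $b$ for which $a_p(x,\cdot)+b$ takes values in $J$ defines, through (1), a law of $o=(y_{1:K},z_{1:K})$. Let $\mathcal P_x(p)$ be the convex hull of these laws. Write $H^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$.

For each unordered pair $\{p,p'\}$, choose $P\in\mathcal P_x(p)$ and $P'\in\mathcal P_x(p')$ that minimize $H(P,P')$. Call the minimum $H_x(p,p')$, and set
$$\phi_{p',p}(x,o)=-\phi_{p,p'}(x,o)=\tfrac12\log\frac{P'(o)}{P(o)}.$$
The estimator is
$$\hat p\in\arg\min_{p\in\mathcal H}\max_{p'\in\mathcal H}\Delta(p',p),\qquad \Delta(p',p)=\sum_{i=1}^n\phi_{p',p}(x_i,o_i).\tag{2}$$

### 3.4 A Direct Loss for Degree One

Suppose that $V=1/\Psi'$ has the form $V(u)=\alpha_0+\alpha_1u+\alpha_2u^2$. Put $\omega^2=\alpha_1^2/4-\alpha_0\alpha_2$ and
$$V[u,v]=\alpha_0+\alpha_1\frac{u+v}2+\alpha_2uv,\qquad S(s)=\frac{\sinh\omega s}{\omega},\qquad \Theta(s)=\int_0^sS(t)\,dt.$$
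Here $S(s)=s$ if $\omega=0$, and $S$ is also real when $\omega$ is imaginary.

For two labeled responses $(y,z)$ and $(y',z')$ to a prompt $x$, let $s_p=a_p(x,y')-a_p(x,y)$. We minimize over $\mathcal H$ the sample average of
$$\ell(p)=V[z,z']\,\Theta(s_p)-(z'-z)\,S(s_p).\tag{3}$$
If $\alpha_2=0$, the second label is unnecessary. The learner draws $y'$ from $p_{\rm ref}(\cdot\mid x)$ and uses
$$\ell_1(p)=V(z)\,\Theta(s_p)+2z\,S(s_p).\tag{4}$$

**Example 3.4.** For $\Psi(\eta)=\eta/\beta$, the loss (3) is equivalent to the square loss $(\beta s_p-(z'-z))^2$ of REBEL (Gao et al., 2024). For $\Psi(\eta)=\beta^{-1}\log\frac{\eta}{1-\eta}$, it ignores pairs with equal labels and is an exponential-loss variant of DPO (Tang et al., 2024). For $\Psi=\log$, the loss (4) equals $4z(e^{s_p/2}-1)$ and involves no approval rate $t$.

## 4. Theoretical Analysis

Assumptions 3.1 and 3.2 are in force throughout. We take $2\le M\le2^n$ and write $\varepsilon=(\log_2M)/n$. Positive constants $c,C$ depend only on $\Psi$, $I$ and $K$.

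### 4.1 Estimation Error Bounds

**Theorem 4.1.** Let $d$ be the degree of the target.

1. If $K<d$, and in particular if $d=\infty$, then $\mathcal R_K(n,M)\ge c$.
2. If $d\le K$, then $\mathcal R_K(n,M)\ge c\,\varepsilon^{1/d}$.
3. If $d<\infty$, there is a finite $K_0=K_0(\Psi,I)$ such that for every $K\ge K_0$ the estimator (2) satisfies
$$\mathbb E\,\mathrm{KL}(\hat p\,\|\,p^*)\le C\,\varepsilon^{1/d}\log^C(3/\varepsilon).$$

Appendix A contains the proof. The idea is that labels on non-repeating prompts reveal only polynomial moments of the approval probabilities, averaged over baselines. For a suitable $s$, the available moments of degree less than $d$ in $v$ cannot distinguish $\Gamma_s$ from nearby curves. A response of reference probability $q$ must then appear $d$ times in one group to be informative. This takes about $q^{-d}$ groups, while an error on that response costs about $q$. The upper bound shows that no other configuration is harder, up to logarithmic factors.

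### 4.2 Classification of Targets

**Theorem 4.2.**

1. The degree is finite if and only if $\psi(t)$ is an algebraic function of $t$, of $e^{\lambda t}$ for some $\lambda\in\mathbb C\setminus\{0\}$, or of a Weierstrass elliptic function $\wp(t)$.
2. The degree is one if and only if $1/\Psi'$ is a polynomial of degree at most two. In that case, with $K=2$, the minimizer of (3) has risk at most $C\varepsilon$.
3. The target is uniformly learnable from one label if and only if $1/\Psi'$ is affine. In that case the minimizer of (4) has risk at most $C\varepsilon$.

Appendix B contains the proof. By Theorem 4.1, part 1 lists all targets that are uniformly learnable from some fixed number of labels. Part 2 lists all targets that are learnable at the rate $\varepsilon$. These functions $\Psi$ have the form of the canonical links of exponential families with quadratic variance (Morris, 1982).

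For comparison, suppose that $\eta$ itself lies in a known class of $M$ functions. Then ordinary least squares on the labels learns every target at the rate $\varepsilon$ with $K=1$. The degree therefore measures the cost of giving up the preference model.

### 4.3 Connection to Existing Methods

Table 1 identifies each method with its population solution over unrestricted policies. SFT on preferred responses gives $p^+$. If exactly one of two responses is approved, the winner follows a Bradley–Terry law with reward $\operatorname{logit}\eta=\log\frac\eta{1-\eta}$, which determines the target of DPO (Rafailov et al., 2023). Running a second stage with $p^+$ as its reference adds $\log\eta$ to $\Psi$.

**Table 1.** Degrees of common targets. "Labels" is the least $K$ that gives uniform learnability. The coefficient $\beta$ is positive, and $\Phi$ is the normal distribution function.

| Target | $\Psi(\eta)$ | Degree | Labels | Best rate |
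|---|---|---|---|---|
| DDRO, SFT | $\log\eta$ | 1 | 1 | $\varepsilon$ |
| KL-regularized RL | $\eta/\beta$ | 1 | 1 | $\varepsilon$ |
| DPO | $\beta^{-1}\operatorname{logit}\eta$ | 1 | 2 | $\varepsilon$ |
| SFT then DPO, $\beta=k/m$ in lowest terms | $\log\eta+\beta^{-1}\operatorname{logit}\eta$ | $k+m$ | between $d$ and $2d$ | $\varepsilon^{1/d}$, up to logarithms |
| SFT then DPO, $\beta$ irrational | $\log\eta+\beta^{-1}\operatorname{logit}\eta$ | $\infty$ | none | constant |
| SFT then RL | $\log\eta+\eta/\beta$ | $\infty$ | none | constant |
| Probit reward | $\Phi^{-1}(\eta)/\beta$ | $\infty$ | none | constant |

**Proposition 4.3.** The entries of Table 1 hold for every interval $I$ allowed by Assumption 3.1. In particular, every degree in $\{1,2,\dots,\infty\}$ occurs.

Appendix C contains the proof. The rows for two-stage pipelines are worst-case statements in which only the final policy is assumed to lie in $\mathcal H$. They show that a guarantee of order $\varepsilon$ for such a pipeline needs a further assumption, such as a correct model for the intermediate policy.

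## 5. Conclusion

In our setting, a single algebraic degree decides whether a target can be learned without a preference model, and it gives the minimax exponent. The target of DDRO remains learnable at the parametric rate when approval rates vary across prompts. This property is special to a small family of targets and is not preserved when alignment stages are composed.

The results have several limits. The constants depend on $K$ and $\Psi$, and we do not treat $K$ growing with $n$. For general targets, $K_0$ comes from a compactness argument and is not explicit. For $2\le d<\infty$ a logarithmic gap remains, and we do not claim that (2) can be computed efficiently. We also do not treat misspecified policy classes.

## Impact Statement

This work is theoretical. It identifies assumptions that statistical guarantees for alignment require. It does not assess whether any of the targets is desirable.

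## A. Proof of Theorem 4.1

### A.1 Lower bounds

We first choose a gap $s$ and a set $\mathcal M$ of monomials that are linearly independent on $\Gamma_s$.

- For part 1, take $s$ with $d(s)>K$ and $\mathcal M=\{u^iv^j:i+j\le K\}$.
- For part 2, take $s$ with $d(s)=d$ and $\mathcal M=\{u^iv^j:i\le K,\ j<d\}$.

Lemma A.1 gives $s'\ne s$ and probability measures $\mu$ on $\Gamma_s$ and $\mu'$ on $\Gamma_{s'}$ with equal $\mathcal M$-moments. These objects depend only on $\Psi$, $I$ and $K$.

Let $m=\lfloor\log_2M\rfloor$. Put $q=1/2$ for part 1 and $q=(m/n)^{1/d}/(4K)$ for part 2. Take $\mathcal Y=\{0,1\}$ and $p_{\rm ref}(1\mid x)=q$. Let $\mathcal X$ consist of $m$ blocks of $4n^2$ prompts, with $p_{\rm x}$ uniform.

A prompt with $(\eta(x,0),\eta(x,1))\in\Gamma_t$ has target $p_t$, where $p_t(1)=qe^t/(1-q+qe^t)$. For $|t|\le L$ we have $\partial_t\sqrt{p_t(1)}\ge c\sqrt q$. Hence $H^2(p_s,p_{s'})\ge cq$.

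For $\sigma\in\{s,s'\}^m$, let $p_\sigma$ use $p_{\sigma_l}$ on block $l$, and let $\mathcal H=\{p_\sigma\}$. Draw $\sigma$ uniformly. Given $\sigma$, draw $(\eta(x,0),\eta(x,1))$ independently for each prompt, from $\mu$ on blocks with $\sigma_l=s$ and from $\mu'$ on the others. Every realization has target $p_\sigma$.

Compare the laws of the data, with $\eta$ integrated out, under two values of $\sigma$ that differ only in block $l$. The prompts and responses have the same law. With probability at least $3/4$ no prompt repeats, and then the label vectors of different groups are conditionally independent.

If a group contains response 1 exactly $j$ times, its label probabilities are expectations of polynomials of degree at most $K-j$ in $u$ and $j$ in $v$. In part 1 these always agree under $\mu$ and $\mu'$. In part 2 they agree unless $j\ge d$, and the probability that some group from block $l$ has $j\ge d$ is at most $(n/m)K^dq^d\le1/4$. In both cases the two data laws are within total variation distance $1/2$.

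For every estimate and every prompt,
$$H^2(\hat p(\cdot\mid x),p_s)+H^2(\hat p(\cdot\mid x),p_{s'})\ge\tfrac12H^2(p_s,p_{s'}).$$
So the two expected squared Hellinger errors, averaged over block $l$, sum to at least $\frac14H^2(p_s,p_{s'})$. Averaging over $\sigma$ and $l$, and using $\mathrm{KL}\ge H^2$, gives Bayes risk at least $cq$. This proves parts 1 and 2.

The proof of part 1 used only that some $\Gamma_s$ lies on no algebraic curve of total degree at most $K$. We use this observation in Appendix B.

### A.2 Upper bound

For $p\in\mathcal H$, let $v_x(p)$ be the variance of $h=a_p(x,\cdot)-a_{p^*}(x,\cdot)$ under $p_{\rm ref}(\cdot\mid x)$. At prompt $x$, the KL divergence equals $\int_0^1t\operatorname{Var}_{p_t}(h)\,dt$, where now $p_t\propto p^*e^{th}$. The log-ratio of $p_t$ has oscillation at most $L$, so $p_t\le e^Lp_{\rm ref}$. Therefore
$$\mathrm{KL}(p\,\|\,p^*)\le e^L\,\mathbb E_x v_x(p).\tag{5}$$

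Let $(P,P')\in\mathcal P_x(p^*)\times\mathcal P_x(p)$ be the closest pair used in (2). Let $P^*\in\mathcal P_x(p^*)$ be the true law of $o$ given $x$. All these laws are strictly positive. The law $P$ maximizes $\sum_o\sqrt{P(o)P'(o)}$ over a convex set containing $P^*$. Differentiating in the direction $P^*-P$ gives
$$\mathbb E_{P^*}\sqrt{P'/P}\le\sum_o\sqrt{P(o)P'(o)}=1-\tfrac12H_x^2(p,p^*).$$

Write $\bar H^2(p)=\mathbb E_xH_x^2(p,p^*)$. Independence of the groups gives $\mathbb E e^{\Delta(p,p^*)}\le e^{-n\bar H^2(p)/2}$. By Jensen's inequality,
$$Z=\max_{p\in\mathcal H}\Big[\Delta(p,p^*)+\tfrac n2\bar H^2(p)\Big]$$
satisfies $\mathbb EZ\le\log M$. Antisymmetry of $\Delta$ and the definition of $\hat p$ give
$$\tfrac n2\bar H^2(\hat p)\le Z+\Delta(p^*,\hat p)\le Z+\max_p\Delta(p,p^*)\le2Z.$$
Hence $\mathbb E\bar H^2(\hat p)\le4\varepsilon$.

Apply Lemma A.2 at each prompt with $\delta=\varepsilon/3$. Since $t\mapsto t^{1/d}$ is concave,
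$$\mathbb E\,\mathbb E_xv_x(\hat p)\le C\log^C(3/\varepsilon)\,\big(2\,\mathbb E\bar H^2(\hat p)+2\delta^2\big)^{1/d}.$$
Together with (5), this proves part 3. ∎

### A.3 Auxiliary lemmas

**Lemma A.1.** Let $|s|<L$, and let $\mathcal M$ be a finite set of monomials that contains $1$ and is linearly independent on $\Gamma_s$. For every $s'$ close enough to $s$, there are finitely supported probability measures on $\Gamma_s$ and $\Gamma_{s'}$ with equal $\mathcal M$-moments.

*Proof.* Choose $|\mathcal M|$ interior points $u_l$ of $I_s$ so that the matrix $E(t)=\big(f(u_l,T_t(u_l))\big)_{f\in\mathcal M,\,l}$ is invertible at $t=s$. Let $w$ be the uniform weight vector and put $w'=E(s')^{-1}E(s)w$. For $s'$ near $s$, the entries of $w'$ are positive. They sum to one because $1\in\mathcal M$. ∎

The next lemma reduces arbitrary response sets to two responses. It applies even if a response is very unlikely to appear twice in a group.

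**Lemma A.2.** Let $d<\infty$ and $K\ge K_0:=k_0+d$, where $k_0$ is given by Lemma A.3. For every prompt $x$, every $p\in\mathcal H$ and every $\delta\in(0,1/3]$,
$$v_x(p)\le C\log^C(1/\delta)\,\big(H_x(p,p^*)+\delta\big)^{2/d}.$$

*Proof.* Write $\nu=p_{\rm ref}(\cdot\mid x)$, $a=a_p(x,\cdot)$, $a'=a_{p^*}(x,\cdot)$ and $H=H_x(p,p^*)$. Let $\pi,\pi'$ be the mixing measures on baselines that give the closest pair of laws. For $m\le K_0$, define
$$G_m(y_1,\dots,y_m)=\int\prod_{i=1}^m\psi(b+a(y_i))\,d\pi(b)-\int\prod_{i=1}^m\psi(b+a'(y_i))\,d\pi'(b).$$
This is the difference between the conditional probabilities that the first $m$ labels all equal one. The responses have the same distribution under both laws, and total variation is at most Hellinger distance. Hence $\|G_m\|_{L^2(\nu^m)}\le H$.

A function analytic near a compact interval can be approximated there by polynomials at a geometric rate (Trefethen, 2013, Chapter 8). So there is a polynomial of degree $N\le C\log(1/\delta)$ within $\delta$ of $\psi$ on $J$. Replacing $\psi$ by this polynomial changes $G_m$ by at most $C\delta$ pointwise. The resulting function lies in $\mathcal V^{\otimes m}$, where
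$$\mathcal V=\operatorname{span}\{a^i,(a')^i:0\le i\le N\}\subset L^2(\nu),\qquad D:=\dim\mathcal V\le2N+1.$$

Take an orthonormal basis $e_1=1,e_2,\dots,e_D$ of $\mathcal V$ and put $\kappa(y)=\sum_ie_i(y)^2$. Then $\kappa\ge1$ and $\mathbb E_\nu\kappa=D$. The Cauchy–Schwarz inequality in the product basis gives, at every point,
$$|G_m(y_1,\dots,y_m)|\le C(H+\delta)\prod_{i=1}^m\kappa(y_i)^{1/2}.\tag{6}$$

Fix $y_0$ with $\kappa(y_0)\le D$, and let $y$ be arbitrary. The image of $\pi$ under $b\mapsto(\psi(b+a(y_0)),\psi(b+a(y)))$ is a probability measure on $\Gamma_s$, where $s=a(y)-a(y_0)$. In the same way, $\pi'$ gives a measure on $\Gamma_{s'}$, where $s'=a'(y)-a'(y_0)$.

The difference between their $u^iv^j$-moments is $G_{i+j}$ evaluated at $i$ copies of $y_0$ and $j$ copies of $y$. With $h=a-a'$, Lemma A.3 and (6) give
$$|h(y)-h(y_0)|^d\le C(H+\delta)\,D^{k_0/2}\kappa(y)^{d/2}.$$
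Raising this to the power $2/d$ and averaging over $y\sim\nu$ yields $v_x(p)\le C(H+\delta)^{2/d}D^{1+k_0/d}$. ∎

**Lemma A.3 (Moment inequality).** If $d<\infty$, there are an integer $k_0$ and a constant $c>0$, depending only on $\Psi$ and $I$, with the following property. For all $s,s'\in[-L,L]$ and all probability measures $\mu$ on $\Gamma_s$ and $\mu'$ on $\Gamma_{s'}$,
$$\max_{i\le k_0,\ j\le d}\Big|\int u^iv^j\,d(\mu'-\mu)\Big|\ge c\,|s'-s|^d.$$

Integrating $Q_s$ is not enough, because $Q_s$ may change sign on $\Gamma_{s'}$ or even vanish on it. We use a suitable derivative of $Q_s$ to show that measures with close moments concentrate near finitely many points. We then separate the curves near those points.

*Proof.* It suffices to treat $|s|,|s'|<L$. Indeed, each of $\Gamma_{\pm L}$ is a single point and is a limit of points on nearby curves.

Suppose the claim fails. Then for every $k$ there are $s_k<s_k'$ and probability measures $\mu_k,\mu_k'$ on the corresponding curves such that, with $h_k=s_k'-s_k$,
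$$e_k:=\max_{i\le k,\ j\le d}\Big|\int u^iv^j\,d(\mu_k'-\mu_k)\Big|\le h_k^d/k.$$
We pass to subsequences freely and take $k$ large. Constants in this proof do not depend on $k$. We will use the following consequence of the definition of $e_k$.

$(\ast)$ If polynomials $P_k$ have bounded degree, degree at most $d$ in $v$, and coefficients $O(\gamma_k)$, then $\int P_k\,d(\mu_k'-\mu_k)=O(\gamma_ke_k)$.

**Step 0: the curves merge.** We may assume that $s_k\to s$, that $s_k'\to s'$, and that both sequences of measures converge weakly. The limits are supported on $\Gamma_s$ and $\Gamma_{s'}$. Their $u$-marginals have the same moments, so they coincide. Their means of $v$ also coincide. Since $T_t(u)$ is strictly increasing in $t$, this forces $s=s'$. Thus $h_k\to0$, and the intervals $I_{s_k},I_{s_k'}$ eventually lie in any given neighborhood of $I_s$.

For $i=1,2,3$, let $\Omega_i$ be the open complex $i\tau$-neighborhood of $I_s$. Take $\tau$ so small that, for $t$ near $s$, the function $T_t$ is holomorphic and bounded on $\Omega_3$, and $\partial_tT_t$ is bounded there with real part at least $c$. Then $\delta_k=T_{s_k'}-T_{s_k}$ satisfies
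$$ch_k\le|\delta_k|\le Ch_k\quad\text{on }\Omega_3,\tag{7}$$
and $\delta_k$ is positive at real points. Let $\|\cdot\|$ be the supremum norm on $\Omega_1$.

Scale $Q_k=Q_{s_k}$ so that its largest coefficient has modulus one. For $0\le j\le d$, put
$$Q_k^{[j]}=\partial_v^jQ_k/j!,\qquad f_{j,k}(u)=Q_k^{[j]}(u,T_{s_k}(u)).$$
By analytic continuation, $f_{0,k}=0$ on $\Omega_3$. The other $f_{j,k}$ are $O(1)$, and by Taylor's formula they do not all vanish identically.

**Step 1: a growth bound.** Along a subsequence,
$$\sup_{\Omega_2}|f_{j,k}|\le C\|f_{j,k}\|\quad\text{for every }j.\tag{8}$$
Bounds of this kind for algebraic functions are known (Roytwarf and Yomdin, 1997). We include a short proof.

Zero functions need no argument, so consider $f_k=f_{j,k}/\|f_{j,k}\|$. It is not identically 2 or 3. Since $Q_k$ is irreducible, Bézout's theorem bounds the number of solutions of $f_k\in\{2,3\}$ in $\Omega_3$, uniformly in $k$. Along a subsequence, these solutions accumulate only on a finite set $E$.

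By Montel's theorem on two omitted values, $(f_k)$ is a normal family on the connected set $\Omega_3\setminus E$. It is bounded on $\Omega_1$, so no subsequence tends to infinity. It is therefore locally bounded on $\Omega_3\setminus E$, and by the maximum principle it is locally bounded on $\Omega_3$. This proves (8).

**Step 2: a polynomial that distinguishes the curves.** Let $\theta$ be a large constant. Choose $r\in\{1,\dots,d\}$ to maximize $(\theta h_k)^r\|f_{r,k}\|$; we may assume that $r$ does not depend on $k$. Put $\rho_k=h_k\|f_{r,k}\|$. Then $0<\rho_k=O(1)$, and
$$\|f_{j,k}\|\le\theta^{\,r-j}h_k^{\,r-j-1}\rho_k\quad\text{for }0\le j\le d.\tag{9}$$

Let $P_k=Q_k^{[r-1]}/\rho_k$. On $\Gamma_{s_k}$ it equals $F_k(u)$, where $F_k=f_{r-1,k}/\rho_k$. By Taylor's formula, on $\Gamma_{s_k'}$ it equals $F_k(u)+G_k(u)$, where
$$G_k=\frac1{\rho_k}\sum_{j=r}^d\binom j{r-1}f_{j,k}\,\delta_k^{\,j-r+1}.$$

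By (7), the term $j=r$ has norm at least $c$. By (7) and (9), the remaining terms have total norm at most $C/\theta$. These two constants do not depend on $\theta$, so we can fix $\theta$ such that $\|G_k\|\ge c/2$.

By (7)–(9), $F_k$ and $G_k$ are bounded on $\Omega_2$. We may therefore assume that they converge locally uniformly there, to $F$ and to $G\not\equiv0$.

**Step 3: the measures concentrate.** Choose a complex neighborhood $\Omega'$ of $I_s$, of radius less than $\tau$, whose closure contains no zeros of $G$ outside $I_s$. Let $W_k$ be the monic polynomial whose roots are the zeros of $G_k$ in $\Omega'$, counted with multiplicity. Its coefficients are real by conjugation symmetry.

By Hurwitz's theorem, $W_k$ has constant degree and its roots converge to points of $I_s$. Moreover, $G_k=W_kU_k$, where $U_k$ converges uniformly on $\Omega'$ to a function $U$ without zeros. Changing the sign of $Q_k$ if necessary, we may assume that $U>0$ on $I_s$.

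We use division with remainder. If $f$ is bounded and holomorphic on $\Omega_1$ and $W\in\{W_k,W_k^2\}$, then $f=R+WZ$ on $\Omega'$, where
$$R(u)=\frac1{2\pi i}\oint_{\partial\Omega'}\frac{f(\zeta)}{W(\zeta)}\,\frac{W(\zeta)-W(u)}{\zeta-u}\,d\zeta,\qquad Z(u)=\frac1{2\pi i}\oint_{\partial\Omega'}\frac{f(\zeta)\,d\zeta}{W(\zeta)(\zeta-u)}.$$
Here $R$ is a polynomial of degree less than $\deg W$. Since $|W|\ge c$ on $\partial\Omega'$, the coefficients of $R$ and the values of $Z$ near $I_s$ are $O(\|f\|)$. Both $R$ and $Z$ are real on the real axis if $f$ is.

Write $F_k=R_k+W_kZ_k$ in this way. Then $Z_k$ converges uniformly near $I_s$ to some $Z_\infty$. By polynomial approximation, there is a fixed real polynomial $Y$ with $Z_\infty<Y<Z_\infty+U$ on $I_s$. Consider the polynomial
$$W_k(u)\,\big[P_k(u,v)-R_k(u)-W_k(u)Y(u)\big].$$
On $\Gamma_{s_k}$ it equals $W_k^2(Z_k-Y)\le-cW_k^2$. On $\Gamma_{s_k'}$ it equals $W_k^2(Z_k+U_k-Y)\ge cW_k^2$. Its coefficients are $O(1/\rho_k)$, so $(\ast)$ gives
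$$\int W_k(u)^2\,d(\mu_k+\mu_k')=O(e_k/\rho_k).\tag{10}$$

**Step 4: a polynomial that is linear in $v$.** Let $\kappa_k=\max_{j<d}\|f_{j,k}\|$. It is $O(1)$. Since $r\ge1$ and $h_k\le1$, (9) also gives
$$\kappa_k=O(\rho_kh_k^{1-d}).\tag{11}$$
We claim that there are real polynomials $\Lambda_k=A_k(u)v+B_k(u)$, with bounded degrees and coefficients, such that $A_k\ge c$ at real points near $I_s$ and
$$g_k(u):=\Lambda_k(u,T_{s_k}(u))\quad\text{satisfies}\quad\|g_k\|=O(\kappa_k).$$

If $\kappa_k$ is bounded below along a subsequence, take $\Lambda_k=v$.

Otherwise $\kappa_k\to0$. We may assume that $Q_k\to Q\ne0$, where $Q$ has degree at most $d$ in each variable. Taking limits in Taylor's formula gives
$$Q(u,v)=q(u)\,(v-T_s(u))^d\qquad(u\in\Omega_1),$$
where the polynomial $q\ne0$ is the coefficient of $v^d$.

Comparing coefficients of $v^{d-1}$ shows that $T_s$ is rational. Write $T_s=N/D$ in lowest terms, so that $D$ has no zero in $\Omega_1$. Comparing coefficients of $v^0$ shows that $D^d$ divides $q$. Thus $Q=q_1(u)\,(D(u)v-N(u))^d$ for a polynomial $q_1$.

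Since $T_s$ is not constant and $Q$ has degree at most $d$ in $u$, the factor $q_1$ is constant. Hence $q$ has no zero in $\Omega_1$. The choice $\Lambda_k=\pm Q_k^{[d-1]}$ now works, because $A_k\to\pm d\,q$ and $g_k=\pm f_{d-1,k}$.

**Step 5: contradiction.** Divide $g_k$ by $W_k^2$ to get $g_k=\tilde R_k+W_k^2\tilde Z_k$, where $\tilde Z_k=O(\kappa_k)$ near $I_s$. The polynomial $\Lambda_k(u,v)-\tilde R_k(u)$ has bounded coefficients. It equals $W_k^2\tilde Z_k$ on $\Gamma_{s_k}$ and $W_k^2\tilde Z_k+A_k\delta_k$ on $\Gamma_{s_k'}$. By $(\ast)$, (7), (10) and (11),
$$ch_k\le\int A_k\delta_k\,d\mu_k'=O(e_k)+O(\kappa_ke_k/\rho_k)=O(e_kh_k^{1-d})=O(h_k/k).$$
This is impossible for large $k$. ∎

## B. Proof of Theorem 4.2

**Part 1.** We use Weierstrass's theorem on algebraic addition theorems (Phragmén, 1885). It states the following. Suppose $f$ is nonconstant and holomorphic near $0$, and $P(f(b),f(s),f(b+s))=0$ identically for a nonzero polynomial $P$. Then $f$ is algebraic over $\mathbb C(g)$, where $g(t)$ is $t$, $e^{\lambda t}$ or $\wp(t)$.

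For each such $g$, every translate $g(\cdot+s)$ has degree at most two over $\mathbb C(g)$. The condition in part 1 is therefore invariant under translation of $\psi$. Adding a constant to $\Psi$, we may assume that $0$ is interior to $J$.

Suppose that $\psi$ and $g$ satisfy an irreducible polynomial relation with degrees $m_1,m_2$ in the two variables. Adjoin $g$, $g(\cdot+s)$ and $\psi(\cdot+s)$ to $\mathbb C(\psi)$ in turn. This shows that $d(s)\le2m_1m_2$ for every $s$.

Conversely, let $d<\infty$. Let $\mathbb F$ be the field of germs at $0$ of meromorphic functions of $s$ that are algebraic over $\mathbb C(\psi(s))$. For each small real $b$, the germ $\psi(b+s)=T_b(\psi(s))$ belongs to $\mathbb F$.

Consider the matrix over $\mathbb F$ with entries $\psi(b)^i\psi(b+s)^j$, whose rows are indexed by $b$ and whose columns are indexed by $(i,j)\in\{0,\dots,d\}^2$. For each small real $s$, the polynomial $Q_s$ gives a linear relation among the columns. All maximal minors therefore vanish identically. So there are $q_{ij}\in\mathbb F$, not all zero, with
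$$\sum_{i,j}q_{ij}(s)\,\psi(b)^i\,\psi(b+s)^j=0.$$
By the identity theorem, this holds as an identity in $(b,s)$. Since $\psi(b)$ is transcendental over $\mathbb F$, it is a nontrivial equation for $\psi(b+s)$ over $\mathbb F(\psi(b))$. Hence $\psi(b+s)$ is algebraic over $\mathbb C(\psi(b),\psi(s))$, and Weierstrass's theorem applies.

**Part 2.** If $d=1$, every $T_s$ is a Möbius map, so $2T_s'T_s'''=3(T_s'')^2$. We have $T_0(u)=u$ and $\partial_sT_s|_{s=0}=1/\Psi'=V$. Differentiating the identity in $s$ at $s=0$ gives $V'''=0$.

Conversely, let $V$ be at most quadratic. Fix $u$ and let $v=T_s(u)$, so that $dv/ds=V(v)$. Put $w(s)=(v-u)/\sqrt{V(u)V(v)}$. Direct differentiation gives $w'=V[u,v]/\sqrt{V(u)V(v)}$ and $w''=\omega^2w$. Since $w(0)=0$ and $w'(0)=1$, we obtain $w=S$. Thus on $\Gamma_s$,
$$v-u=\sqrt{V(u)V(v)}\,S(s),\qquad V[u,v]=\sqrt{V(u)V(v)}\,S'(s).\tag{12}$$
The nonzero polynomial $S'(s)(v-u)-S(s)V[u,v]$ vanishes on $\Gamma_s$, so $d=1$.

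For the risk bound, condition on $(x,y,y')$. Write $u=\eta(x,y)$, $v=\eta(x,y')$ and $s^*=s_{p^*}$. The labels are independent, so (12) gives
$$\mathbb E[\ell(p)\mid x,y,y']=\sqrt{V(u)V(v)}\,\big[S'(s^*)\Theta(s_p)-S(s^*)S(s_p)\big].$$
The derivative of the bracket in $s_p$ is $S(s_p-s^*)$. Hence the excess loss $X_p=\ell(p)-\ell(p^*)$ has conditional mean $\sqrt{V(u)V(v)}\,\Theta(s_p-s^*)$.

We have $\Theta(t)=2S(t/2)^2$, and (12) shows that $|S(t)|\ge c|t|$ for $|t|\le L$. Since $|s_p|,|s^*|\le L$,
$$\mathbb EX_p\ge c\,\mathbb E(s_p-s^*)^2=2c\,\mathbb E_xv_x(p),\qquad |X_p|\le C|s_p-s^*|.\tag{13}$$

For a small constant $\lambda>0$, (13) implies
$$\mathbb Ee^{-\lambda X_p}\le1-\lambda\,\mathbb EX_p+\lambda^2\,\mathbb EX_p^2\le e^{-\lambda\mathbb EX_p/2}.$$
Let $X_{p,i}$ be the excess loss on group $i$. Jensen's inequality gives
$$\mathbb E\max_{p\in\mathcal H}\Big[\tfrac n2\,\mathbb EX_p-\sum_{i=1}^nX_{p,i}\Big]\le\frac{\log M}\lambda.$$
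The empirical minimizer has $\sum_iX_{\hat p,i}\le0$. By (13) and (5), its risk is at most $C\varepsilon$.

**Part 3.** Suppose the target is uniformly learnable with $K=1$. By the observation at the end of Appendix A.1, every $\Gamma_s$ lies on a line. Thus $T_s''=0$, and differentiating at $s=0$ gives $V''=0$.

Conversely, if $V$ is affine, then $V[z,z']=(V(z)+V(z'))/2$. The loss (3) is then the average of (4) and its version with the two responses exchanged. So (3) and (4) have the same expectation, and (13) also holds for the excess of (4). The argument of part 2 applies unchanged. ∎

## C. Proof of Proposition 4.3

In the first three rows, $1/\Psi'(\eta)$ equals $\eta$, $\beta$ and $\beta\eta(1-\eta)$. These rows follow from Theorems 4.1 and 4.2. For the other rows we compute the degree and apply Theorem 4.1. Fix $s\ne0$ and regard $v=T_s(u)$ as a function of $u$.

**SFT then DPO.** Put $X=v/u$, $Y=(1-v)/(1-u)$ and $\lambda=e^{-\beta s}\ne1$. On $\Gamma_s$,
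$$Y=\lambda X^{1+\beta},\qquad uX+(1-u)Y=1.$$
The function $X$ is not constant, since otherwise these identities would force $X=Y=1$.

If $\beta$ is irrational, then $X$ and $X^{1+\beta}$ are algebraically independent. So $v$ is not algebraic in $u$, and $d=\infty$.

If $\beta=k/m$ in lowest terms, put $\xi=X^{1/m}$. Then $X=\xi^m$, $Y=\lambda\xi^{m+k}$ and
$$u=\frac{1-Y}{X-Y}=\frac{1-\lambda\xi^{m+k}}{\xi^m(1-\lambda\xi^k)}.$$
Since $m$ and $m+k$ are coprime, $\mathbb C(u,v)=\mathbb C(X,Y)=\mathbb C(\xi)$. A common zero of the numerator and denominator would give $|\xi|=1$ and then $\lambda=1$. So there is none, and $d(s)=[\mathbb C(\xi):\mathbb C(u)]=m+k$.

To bound the number of labels, let $N(u)=u^{m+k}$ and $D(u)=(1-u)^m$, so that $\Psi=k^{-1}\log(N/D)$. For any $s,s'$, the polynomial $N(v)D(u)-e^{ks}N(u)D(v)$ vanishes on $\Gamma_s$ and equals $(e^{ks'}-e^{ks})N(u)D(v)$ on $\Gamma_{s'}$. Thus Lemma A.3 holds with $k_0=d$, and $K=2d$ suffices.

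**SFT then RL.** On $\Gamma_s$ we have $v/u=e^{s-f/\beta}$, where $f=v-u$. If $f$ were constant, then $v/u$ would be constant too, which would force $v=u$. So $f$ is not constant, and $f$ and $e^{-f/\beta}$ are algebraically independent. Both lie in $\mathbb C(u,v)$. Hence $v$ is not algebraic in $u$, and $d=\infty$.

**Probit reward.** Suppose $d<\infty$, and take $g$ from Theorem 4.2(1). Its derivative is algebraic over $\mathbb C(g)$. Differentiating the relation between $\psi$ and $g$ shows that $\psi'$ is algebraic over $\mathbb C(\psi)$. So $1/\Psi'(u)=\beta\,\Phi'(\Phi^{-1}(u))$ is algebraic on $I$, and by analytic continuation it is algebraic on $(0,1)$.

As $u\to0$, this function is asymptotic to $\beta u\sqrt{2\log(1/u)}$. By Puiseux's theorem, a nonzero algebraic function is asymptotic to a constant times a rational power of $u$. This contradiction gives $d=\infty$. ∎
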